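# Averaging functions in Dynkin games for Lévy processes: criteria for existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot, Mordecki and Sosa proved that a discounted Dynkin game driven by a Lévy process is solved by two thresholds, provided one can find two monotone averaging functions satisfying an integral equation and two inequalities. We study when averaging functions exist, for an arbitrary Lévy process and continuous ordered payoffs dominated by an integrable submultiplicative weight. If monotonicity is weakened to a positivity property and measures are allowed, their conditions become necessary and sufficient for a threshold equilibrium. For smooth, strictly ordered payoffs satisfying a sign condition and a translation inequality, the integral equation has exactly one continuous solution of the prescribed growth, and it gives the value with no further check. Affine payoffs and callable futures are covered under a moment condition alone. Finally, let $F$ be smooth and of subexponential growth, with $F(0)=0$, $F'>0$ and derivatives of order $O(1+|F|)$. The payoffs $F(x\mp\delta)$ have a threshold equilibrium for all $\delta>0$ and all admissible processes and discount rates if and only if $F'$ is log-concave.

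## 1 Introduction

In a Dynkin game two players watch a process $X$, and either of them may end the game. If the max player ends it at time $t$, she receives $e^{-rt}G_1(X_t)$ from the min player. If the min player ends it, he pays her the larger amount $e^{-rt}G_2(X_t)$. A pair of stopping times from which neither gains by deviating is a Nash equilibrium. Here $X$ is a real Lévy process, and we ask when an equilibrium consists of two first passage times and can be found from the Wiener–Hopf factors.

These games go back to Dynkin [7]. Under Mokobodzki's condition the value is a difference of two supermartingales; see Bismut [5] and Alario-Nazaret et al. [1]. Ekström and Peskir [8] obtained an equilibrium for quasi-left-continuous strong Markov processes with continuous, ordered, integrable payoffs. Kifer [11] introduced the application to callable contracts. Explicit solutions usually require a special process, such as a diffusion [2], a process with one-sided jumps [4], or one with exponential jumps [9].

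With a single player, general Lévy processes can be treated by writing the value as an expected function of the supremum, as in Mordecki [13] and Surya [18]. Mordecki and Salminen [16] connected this formula with the Riesz representation through the Wiener–Hopf factorization. Two-sided versions appear in [6] and [14]. Lin and Yao [12] showed that increasing, right-continuous, log-concave rewards lead to one-sided solutions for all Lévy processes, and Hsiau, Lin and Yao [10] proved a converse.

Aspirot, Mordecki and Sosa [3, Theorem 1] carried the method over to games. Let $I$ and $S$ be the infimum and supremum of $X$ up to an independent exponential time of rate $r$. Suppose that $a<b$, and that $Q_I,Q_S$ are continuous non-decreasing functions vanishing on $[a,\infty)$ and $(-\infty,b]$ respectively. Suppose also that

$$
U(x):=\mathbf E_xQ_I(I)+\mathbf E_xQ_S(S)=\begin{cases}G_2(x),&x\le a,\\ G_1(x),&x\ge b,\end{cases}\tag{1}
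$$

and

$$
G_1\le U\le G_2.\tag{2}
$$

Their theorem states that $U$ is then the value, and that the entrance times of $(-\infty,a]$ and $[b,\infty)$ are optimal for the min and the max player. We call this a *threshold equilibrium*. The theorem does not say whether $Q_I,Q_S$ exist; in [3] they are found for four processes with rational exponent. For general Lévy processes with finite mean, Mordecki and Oliú [15] proved that thresholds are optimal in a game with monotone running payoff, which corresponds to a constant gap $G_2-G_1$.

We improve the theorem of [3] in three ways, for payoffs dominated by a weight in the sense of Definition 1.

- Theorem 1 enlarges the class of averaging functions, allowing also measures, so that (1) and (2) become *necessary and sufficient* for a threshold equilibrium. Under Mokobodzki's condition it covers arbitrary closed stopping sets.
- Theorem 2 gives conditions on the data under which (1) has *exactly one solution*, and this solution solves the game. Neither monotonicity nor (2) has to be checked. The conditions are strict order, smoothness, a sign condition and a translation inequality.
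- Theorem 3 treats the payoffs $F(x\mp\delta)$, with $F$ as in the abstract. Thresholds are always optimal exactly when $F'$ is log-concave, and then Theorem 2 applies. In this class the theorem of [3] applies to every admissible process only when $F$ is linear.

The equivalence in Theorem 1 combines ideas of [5] and [16]. The main new arguments are those for Theorems 2 and 3.

Section 2 collects preliminaries. Section 3 states and proves Theorems 1 and 2. Section 4 treats affine payoffs and callable futures, Section 5 contains Theorem 3, and Section 6 concludes.

## 2 Preliminaries

Let $X$ be a real Lévy process with respect to a filtration satisfying the usual conditions. Write $\mathbf Ee^{zX_t}=e^{t\Psi(z)}$, and denote the generator by

$$
Lf(x)=cf'(x)+\frac{s^2}{2}f''(x)+\int\big(f(x+y)-f(x)-yf'(x)\mathbf 1_{\{|y|<1\}}\big)\Pi(dy).
$$

Under $\mathbf P$ the process starts at $0$. We write $\mathbf P_x,\mathbf E_x$ when $X$ is replaced by $x+X$, so the same stopping times serve for all starting points. Fix $r>0$, let $e_r$ be an independent exponential time of rate $r$, and put

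$$
I=\inf_{t\le e_r}X_t,\qquad S=\sup_{t\le e_r}X_t.
$$

By the Wiener–Hopf factorization [17, §45], under $\mathbf P$ the variable $X_{e_r}$ is distributed as the sum of independent copies of $I$ and $S$.

**Definition 1.** A *weight* for $(X,r)$ is a continuous function $w\colon\mathbb R\to[1,\infty)$, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, such that $w(x+y)\le w(x)w(y)$ and $\mathbf Ew(X_{e_r})<\infty$.

The constant $1$ is always a weight. So is $1+|x|$ if $\mathbf E|X_1|<\infty$, and so is $e^{px}\vee e^{-qx}$ if $p,q\ge0$ and $\Psi(p)\vee\Psi(-q)<r$.

Fix a weight $w$. By [17, Theorem 25.3], $\int_{|y|\ge1}w\,d\Pi<\infty$. The factorization and Fubini's theorem give $\mathbf Ew(S+y)<\infty$ for some $y$, whence $\mathbf Ew(S)<\infty$. Likewise $\mathbf Ew(I)<\infty$. Since $e^{-rt}w(X_t)\le\int_t^\infty re^{-ru}\sup_{v\le u}w(X_v)\,du$, it follows that

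$$
\mathbf E\sup_{t\ge0}e^{-rt}w(X_t)<\infty,\qquad \lim_{t\to\infty}e^{-rt}w(X_t)=0\quad\text{a.s.}\tag{3}
$$

Discounted quantities are set to zero at time $\infty$. Let $C_w$ be the space of continuous functions that are $O(w)$, and let $C_w^2=\{f: f,f',f''\in C_w\}$.

**Definition 2 (Dynkin game).** Given $G_1\le G_2$ in $C_w$ and stopping times $\sigma,\tau$, put

$$
\mathbf M_x(\sigma,\tau)=\mathbf E_x\big(e^{-r\tau}G_1(X_\tau)\mathbf 1_{\{\tau\le\sigma\}}+e^{-r\sigma}G_2(X_\sigma)\mathbf 1_{\{\sigma<\tau\}}\big).
$$

Two closed sets $(D_I,D_S)$ form an *equilibrium* if their entrance times $\sigma^*=\inf\{t\ge0:X_t\in D_I\}$ and $\tau^*=\inf\{t\ge0:X_t\in D_S\}$ satisfy

$$
\mathbf M_x(\sigma^*,\tau)\le \mathbf M_x(\sigma^*,\tau^*)\le \mathbf M_x(\sigma,\tau^*)\qquad\text{for all }x,\sigma,\tau.
$$

By (3), the assumption $G_i\in C_w$ implies the integrability assumptions of [3]. It is somewhat more restrictive than those, but weaker than the criterion used to check them in [3, Proposition 3].

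By [8, Theorem 2.1], applied to $(t,X_t)$, the value $V(x)=\inf_\sigma\sup_\tau\mathbf M_x=\sup_\tau\inf_\sigma\mathbf M_x$ exists, and the entrance times of $\{V=G_2\}$ and $\{V=G_1\}$ satisfy the inequalities above. Clearly $G_1\le V\le G_2$ and

$$
|V(x)-V(y)|\le\mathbf E\sup_{t\ge0}e^{-rt}\max_i|G_i(x+X_t)-G_i(y+X_t)|.\tag{4}
$$

By (3) and dominated convergence, $V\in C_w$. If $G_1,G_2\in C^2_w$, then $V$ is locally Lipschitz.

Let $\mathcal M_w$ be the space of signed Radon measures $\nu$ with $|\nu|([x,x+1])=O(w(x))$. We identify a function $f$ with the measure $f\,dx$. The convolution operators

$$
R_If(x)=\mathbf E_xf(I),\qquad R_Sf(x)=\mathbf E_xf(S),\qquad Rf(x)=\mathbf E_xf(X_{e_r})
$$

act on each of $C_w$, $C_w^2$ and $\mathcal M_w$, and the factorization reads

$$
R=R_IR_S=R_SR_I.\tag{5}
$$

Put $\mathcal Af=f-r^{-1}Lf$. This operator maps $C^2_w$ into $C_w$. For $f\in C_w^2$ and any stopping time $\rho$, Itô's formula and (3) give

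$$
f(x)-\mathbf E_xe^{-r\rho}f(X_\rho)=\mathbf E_x\int_0^\rho re^{-rt}\mathcal Af(X_t)\,dt.\tag{6}
$$

In particular $\mathcal ARf=R\mathcal Af=f$.

For $\nu\in\mathcal M_w$ we define the distribution $\mathcal A\nu$ by $\langle\mathcal A\nu,\psi\rangle=\int\hat{\mathcal A}\psi\,d\nu$, where $\hat{\mathcal A}$ is the operator of $-X$. The integral converges because $\int_{|y|\ge1}w\,d\Pi<\infty$. This definition agrees with the pointwise one on $C^2\cap C_w$, and it passes to pointwise limits dominated by a multiple of $w$.

Let $\nu_\varepsilon\in C^2_w$ be the convolution of $\nu$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Mollification commutes with $\mathcal A$ and $R$, so

$$
\mathcal A\nu=\mu\iff\nu=R\mu\qquad(\mu,\nu\in\mathcal M_w).\tag{7}
$$

Thus $R$, $R_I$ and $R_S$ are injective. Note also that a non-negative distribution with a mollification of order $O(w)$ belongs to $\mathcal M_w$.

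By *reflection* we mean replacing $X$ by $-X$, and each payoff, value or averaging function $g$ by $-g(-\,\cdot)$. This exchanges the indices $1,2$ and the indices $I,S$. We use it only in arguments that do not involve the rule for ties.

The next two propositions are our basic tools. The first is standard potential theory.

**Proposition 1.** *Let $f\in C_w$.*

(i) *Let $O$ be open, with exit time $T$. Then $\mathcal Af\ge0$ on $O$ if and only if*

$$
f(x)\ge\mathbf E_xe^{-r\rho}f(X_\rho)\quad\text{for all $x$ and all stopping times }\rho\le T.\tag{8}
$$

(ii) *If $f\ge0$, $f(x)=0$, and $\mathcal Af\ge g$ near $x$ with $g$ continuous, then $g(x)\le0$.*

*Proof.* (i) Assume (8), and let $\operatorname{dist}(x,O^c)>2\varepsilon$. Take $\rho=\inf\{t:|X_t-X_0|\ge\eta\}$ with $0<\eta\le\varepsilon$. Averaging over starting points gives (8) for $f_\varepsilon$ at $x$. As $\eta$ is arbitrary and $\rho>0$, (6) yields $\mathcal Af_\varepsilon(x)\ge0$. Now let $\varepsilon\to0$.

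Conversely, let $T_n$ be the exit time of $\{\operatorname{dist}(\cdot,O^c)>1/n\}$. Applying (6) to $f_\varepsilon$ and letting $\varepsilon\to0$ gives (8) for $\rho\wedge T_n$. By quasi-left-continuity, $T_n\uparrow T$ and $X_{\rho\wedge T_n}\to X_\rho$ on $\{\rho<\infty\}$. We pass to the limit using (3).

(ii) Otherwise, take $0<\theta<g(x)$ and apply (i) to $f-\theta$ on a small interval around $x$. This gives $-\theta\ge-\theta\,\mathbf E_xe^{-rT}$, which is false since $T>0$. ∎

The second is a quantitative form of the computation in [3, Lemma 1].

**Proposition 2.** *Let $Q\in C_w$ vanish on $(-\infty,b]$, and put $q=R_SQ$. For a stopping time $\rho$, let $S^\rho=\sup_{\rho\le t\le e_r}X_t$. Then*

$$
\mathbf E_xe^{-r\rho}q(X_\rho)=\mathbf E_x\big(Q(S^\rho)\mathbf 1_{\{\rho\le e_r\}}\big).\tag{9}
$$

*If $h\ge0$ and $X_t\le b+h$ for all $t<\rho$, then*

$$
|q(x)-\mathbf E_xe^{-r\rho}q(X_\rho)|\le2\max_{[b,b+h]}|Q|\;\mathbf P_x(b<S\le b+h).\tag{10}
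$$

*In particular $\mathcal Aq=0$ on $(-\infty,b)$. The reflected statements hold for $R_I$.*

*Proof.* Identity (9) follows from the strong Markov property and the lack of memory of $e_r$. Compare $Q(S)$ with $Q(S^\rho)\mathbf 1_{\{\rho\le e_r\}}$. On $\{S\le b\}$ both vanish. On $\{S>b+h\}$ we have $\rho\le e_r$ and $S^\rho=S$, so they agree. On the remaining event both are bounded in modulus by $\max_{[b,b+h]}|Q|$. This proves (10). The assertion on $\mathcal Aq$ follows from the case $h=0$ and Proposition 1. ∎

## 3 Main results

We first specify the class that replaces the monotone functions.

**Definition 3.** An *averaging pair* for closed sets $(D_I,D_S)$ is a pair

$$
Q_I=R_Sm_I,\qquad Q_S=R_Im_S,\tag{11}
$$

where $m_I\le0\le m_S$ are measures in $\mathcal M_w$ supported in $D_I$ and $D_S$ respectively.

Thus $Q_I$ is non-positive and vanishes to the right of $D_I$, while $Q_S$ is non-negative and vanishes to the left of $D_S$. We use Mokobodzki's condition in the following form.

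**(M)** There is $H\in C_w$ with $G_1\le H\le G_2$ and $\mathcal AH\in\mathcal M_w$.

**Theorem 1.** *Let $G_1\le G_2$ belong to $C_w$, and let $D_I,D_S$ be closed. The following are equivalent.*

(a) *$(D_I,D_S)$ is an equilibrium and* (M) *holds.*

(b) *For some averaging pair, $U=R_IQ_I+R_SQ_S$ is a continuous function that satisfies (2), equals $G_2$ on $D_I$, and equals $G_1$ on $D_S$.*

*When the sets are at positive distance,* (M) *may be omitted from* (a). *If* (b) *holds, then:*

(i) *$U=V$, and the pair is unique if the sets are disjoint;*

(ii) *if $G_1,G_2\in C_w^2$, $D_I=(-\infty,a]$ and $D_S=[b,\infty)$ with $a<b$, then $Q_I,Q_S$ are functions in $C_w$.*

**Remark 1.** Theorem 1 contains [3, Theorem 1] for payoffs in $C_w$. Indeed, let $Q_I,Q_S$ be non-decreasing functions as in (1). On $[b,\infty)$ we have $0\le Q_S\le R_SQ_S\le G_1-R_IQ_I(b)$, so $Q_S\in C_w$. Since $S^\rho\le S$, (9) and Proposition 1 show that $m_S:=\mathcal AR_SQ_S\ge0$. Hence $m_S\in\mathcal M_w$, and it is supported in $[b,\infty)$ by Proposition 2. By (5), (7) and injectivity, $Q_S=R_Im_S$. The same argument applies to $Q_I$.

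**Corollary 1.** *For $G_1\le G_2$ in $C_w$, statement* (b) *holds for some closed sets if and only if* (M) *holds. This is the case if the payoffs are uniformly continuous and $\inf(G_2-G_1)>0$, as for the callable put.*

*Proof.* Apply Theorem 1, using the equilibrium of [8] for the "if" part. For the second claim, let $H$ be a fine mollification of $(G_1+G_2)/2$. ∎

We turn to equation (1) on its own. A *solution of* (1) is a quadruple $(a,b,Q_I,Q_S)$ satisfying (1), where $a<b$ and $Q_I,Q_S\in C_w$ vanish on $[a,\infty)$ and $(-\infty,b]$ respectively. No sign or monotonicity is required. Our hypothesis compares the payoffs with their translates.

**(T)** For each $j\in\{1,2\}$, $x\in\mathbb R$ and $h>0$ there are $\lambda=\lambda_j(x,h)>0$ and a strictly positive $k\in C_w$ such that $f=Rk$ satisfies

$$
G_i(y+h)\le\lambda G_i(y)+f(y)\qquad(y\in\mathbb R,\ i=1,2),\tag{12}
$$

with equality for $(i,y)=(j,x)$. Moreover, $\lambda_j(x,h)=1+O(h)$ as $h\to0$, locally uniformly in $x$.

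Any positive constant is a possible $f$. Sections 4 and 5 verify (T) in three families of games.

**Theorem 2.** *Let $G_1<G_2$ belong to $C_w$. Assume $\inf G_2<0<\sup G_1$ and* (T).

(i) *There are real numbers $x_I<x_S$ with $\{V=G_2\}=(-\infty,x_I]$ and $\{V=G_1\}=[x_S,\infty)$. These sets form an equilibrium.*

(ii) *Every solution of (1) satisfies $U=V$.*

(iii) *If $G_1,G_2\in C_w^2$, then (1) has exactly one solution. It satisfies $a=x_I$, $b=x_S$ and $Q_I\le0\le Q_S$.*

(iv) *If $G_1,G_2\in C^2_w$ and $\lambda_2\le1\le\lambda_1$ in* (T), *then $Q_I$ and $Q_S$ are non-decreasing.*

### 3.1 Proof of Theorem 1

We need three lemmas. The first is a version of Kato's inequality.

**Lemma 1.** *Let $Z\in C_w$ and $0\le\mu\in\mathcal M_w$. If $\mathcal AZ\le\mu$ on $\{Z>0\}$, then $\mathcal A(Z^+)\le\mu$ on $\mathbb R$, and $\mathcal A(Z^+)\in\mathcal M_w$.*

*Proof.* Let $\chi$ be smooth and convex, with $0\le\chi'\le1$ and $\chi=0$ on $(-\infty,\eta]$ for some $\eta>0$. Convexity gives $\chi(z)\le z\chi'(z)$ and $L\chi(Z_\varepsilon)\ge\chi'(Z_\varepsilon)LZ_\varepsilon$. Hence

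$$
\mathcal A\chi(Z_\varepsilon)\le\chi'(Z_\varepsilon)\,\mathcal AZ_\varepsilon.
$$

For $x$ in a given compact set and small $\varepsilon$, the inequality $Z_\varepsilon(x)>\eta$ forces $Z>0$ on $[x-\varepsilon,x+\varepsilon]$. So the right side is at most $\mu_\varepsilon$ on that compact set. Let $\varepsilon\to0$, and then $\chi(z)\to z^+$. We find that $\mu-\mathcal A(Z^+)$ is non-negative. Its mollifications are $O(w)$, so it lies in $\mathcal M_w$. ∎

**Lemma 2.** *Let $(D_I,D_S)$ be an equilibrium and $m=\mathcal AV$. Then $V=G_2$ on $D_I$, $V=G_1$ on $D_S$, and*

$$
m\ge0\ \text{ off }D_I,\qquad m\le0\ \text{ off }D_S.\tag{13}
$$

*If* (M) *holds, or if the sets are at positive distance, then $m\in\mathcal M_w$. If $G_1,G_2\in C^2_w$, then $m$ satisfies the Lewy–Stampacchia bounds*

$$
-(\mathcal AG_2)^-\le m\le(\mathcal AG_1)^+.\tag{14}
$$

*Proof.* On $D_S$ we have $\tau^*=0$, so $V=G_1$. On $D_I$ we have $V(x)\ge\mathbf M_x(0,\infty)=G_2(x)$. For $\rho\le\sigma^*$, put $\tau=\inf\{t\ge\rho:X_t\in D_S\}$. The strong Markov property gives

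$$
V(x)\ge\mathbf M_x(\sigma^*,\tau)=\mathbf E_xe^{-r\rho}V(X_\rho).
$$

Proposition 1 yields the first half of (13). Delaying the min player instead yields the second.

If the sets are at distance greater than $2\varepsilon$, then $m$ has constant sign near each interval of length $2\varepsilon$. So $m$ is a Radon measure, and $|m|_\varepsilon=|\mathcal AV_\varepsilon|=O(w)$. Thus $m\in\mathcal M_w$.

Under (M), put $\nu=\mathcal AH$ and $Z=V-H$. The set $\{Z>0\}$ misses $D_S$, so $\mathcal AZ\le\nu^-$ there. Similarly $\mathcal A(-Z)\le\nu^+$ on $\{Z<0\}$. By Lemma 1,

$$
\mathcal A(Z^+)\le\nu^-,\qquad\mathcal A(Z^-)\le\nu^+,\qquad m=\nu+\mathcal A(Z^+)-\mathcal A(Z^-)\in\mathcal M_w.
$$

For smooth payoffs we may take $H=G_1$, so that $Z^-=0$, or $H=G_2$, so that $Z^+=0$. This gives (14). ∎

**Lemma 3.** *Let $G_1,G_2\in C_w^2$, and let $((-\infty,a],[b,\infty))$ be an equilibrium with $a<b$. Then $m=\mathcal AV$ is continuous off $\{a,b\}$, and $R_Im^+,R_Sm^-\in C_w$.*

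*Proof.* By reflection it suffices to treat $m^+$. By (13) and (14), $m$ is a function of order $O(w)$, it vanishes on $(a,b)$, and $m^+=m\mathbf 1_{(b,\infty)}$. The function $W=V-G_1\ge0$ vanishes on $[b,\infty)$, so

$$
m(x)=\mathcal AG_1(x)-r^{-1}\int W(x+y)\,\Pi(dy),\qquad x>b.
$$

This is continuous on $(b,\infty)$.

Suppose first that $\mathbf P(I=0)=0$. For $y<0$, let $T_y$ be the entrance time of $(-\infty,y]$. Quasi-left-continuity gives $T_y\le e_r$ a.s. on $\{I=y\}$, and on that event $X$ does not go below $X_{T_y}$ during $[T_y,e_r]$. By the strong Markov property, $\mathbf P(I=y)\le\mathbf P(I=0)=0$. So $I$ has no atoms, and $x\mapsto\mathbf Em^+(x+I)$ is continuous by dominated convergence.

Suppose now that $\mathbf P(I=0)>0$. For paths of unbounded variation, $\liminf_{t\downarrow0}X_t/t=-\infty$ a.s. For paths of bounded variation, $X_t/t$ converges a.s. to the drift $d$ as $t\downarrow0$ [17, Theorems 47.1 and 43.20]. Hence $X$ has bounded variation and $d\ge0$. Since $W$ is locally Lipschitz, $m=\kappa-(d/r)W'$ a.e., where

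$$
\kappa(x)=\mathcal AG_1(x)+W(x)-r^{-1}\int\big(W(x+y)-W(x)\big)\Pi(dy)
$$

is continuous. On $(b,\infty)$ we have $\kappa=m\ge0$, and on $(a,b)$ we have $d\cdot W'=r\kappa$ a.e. If $\kappa(b)>0$, then $d>0$ and $W$ is strictly increasing just to the left of $b$. This contradicts $W\ge0=W(b)$. Therefore $m(b+)=0$, so $m^+$ and $R_Im^+$ belong to $C_w$. ∎

*Proof of Theorem 1.* Suppose the sets form an equilibrium, and either (M) holds or they are at positive distance. By Lemma 2, the measures $m_S=m^+$ and $m_I=-m^-$ define an averaging pair. By (5) and (7), $U=Rm=V$. Thus (b) holds.

Conversely, assume (b). Then $\mathcal AU=m_I+m_S$, so (M) holds with $H=U$. Also $\mathcal AU\ge0$ off $D_I$ and $\mathcal AU\le0$ off $D_S$. Using (2), the values of $U$ on the two sets and Proposition 1, we get for all $\sigma,\tau$

$$
\mathbf M_x(\sigma^*,\tau)\le\mathbf E_xe^{-r(\sigma^*\wedge\tau)}U(X_{\sigma^*\wedge\tau})\le U(x)\le\mathbf E_xe^{-r(\sigma\wedge\tau^*)}U(X_{\sigma\wedge\tau^*})\le\mathbf M_x(\sigma,\tau^*).
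$$

So the sets form an equilibrium and $U=V$. If they are disjoint, $m_I$ and $m_S$ are the restrictions of $\mathcal AV$ to them, which proves uniqueness. Part (ii) follows from Lemma 3. ∎

### 3.2 Proof of Theorem 2

The hypotheses of Theorem 2 are in force. Each $f$ in (T) has $\mathcal Af=k>0$, so it satisfies (8) for all stopping times.

**Lemma 4.** *For $h,\lambda,f$ as in* (T),

$$
V(y+h)\le\lambda V(y)+f(y)\qquad(y\in\mathbb R).\tag{15}
$$

*Moreover, part* (i) *of Theorem 2 holds.*

*Proof.* By (12) and (8), $\mathbf M_{y+h}(\sigma,\tau)\le\lambda\mathbf M_y(\sigma,\tau)+f(y)$ for all $\sigma,\tau$. This gives (15). Subtracting the equality case of (12), we obtain

$$
(V-G_j)(x+h)\le\lambda_j(x,h)\,(V-G_j)(x).
$$

So $\{V=G_1\}$ and $\{V<G_2\}$ are stable under shifts to the right. If $\{V=G_1\}$ were empty, then $\tau^*=\infty$ would be optimal and $V(x)\le\mathbf M_x(\infty,\infty)=0$, contrary to $\sup G_1>0$. Likewise $\{V=G_2\}$ is nonempty. These two contact sets are closed and disjoint, so they have the stated form. They form an equilibrium by [8]. ∎

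In the next two lemmas, $(a,b,Q_I,Q_S)$ is any solution of (1). Put

$$
\omega(h)=\max_{[a-h,\,b+h]}\big(|Q_I|+|Q_S|\big).
$$

By continuity, $\omega(h)\to0$ as $h\to0$. This fact takes the place of smooth pasting.

**Lemma 5.** *The function $U$ satisfies (2). For $h,\lambda,f$ as in* (T),

$$
U(y+h)\le\lambda U(y)+f(y)\qquad(y\in\mathbb R).\tag{16}
$$

*Proof.* Fix $j$. Take $x\in[a,b]$, and let $\lambda,f$ correspond to $(j,x,h)$. For small $h$ we have $|\lambda-1|\le Ch\le1$, with $C$ independent of $x$.

Let $\rho$ be the exit time of $(a-h,b)$. On $\{\rho<\infty\}$, the points $X_\rho$ and $X_\rho+h$ lie both in $(-\infty,a]$ or both in $[b,\infty)$. So (1) and (12) give

$$
U(X_\rho+h)\le\lambda U(X_\rho)+f(X_\rho).
$$

Discount and take expectations. Applying (10) and its reflection to both $X$ and $X+h$, we get $U(x+h)\le\lambda U(x)+f(x)+\eta_h(x)$, where

$$
\eta_h(x)=4\omega(h)\big(\mathbf P_x(a-h\le I<a)+\mathbf P_x(b-h<S\le b)\big).
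$$

By Fubini's theorem, $\int_{\mathbb R}\eta_h=8h\omega(h)=o(h)$.

Put $Z=U-G_j$. Subtracting the equality case of (12) gives

$$
Z(x+h)-Z(x)\le Ch|Z(x)|+\eta_h(x),\qquad x\in[a,b].
$$

Integrate over $[x_1,x_2]\subset[a,b]$, divide by $h$, and let $h\to0$. The result is

$$
Z(x_2)-Z(x_1)\le C\int_{x_1}^{x_2}|Z|.
$$

For $j=2$ we have $Z(a)=0$. If $Z(x)>0$ and $x_1$ is the last zero before $x$, then $0\le Z(y)\le C\int_{x_1}^yZ$ on $[x_1,x]$, and Gronwall's lemma gives $Z(x)=0$. Hence $U\le G_2$. For $j=1$ we have $Z(b)=0$. If $Z(x)<0$ and $x_2$ is the first zero after $x$, then $|Z(y)|\le C\int_y^{x_2}|Z|$ on $[x,x_2]$, with the same contradiction. This proves (2).

Now let $h>0$ be arbitrary. If $y\ge b-h$, then $U(y+h)=G_1(y+h)$ and $U(y)\ge G_1(y)$. If $y\le a$, then $U(y+h)\le G_2(y+h)$ and $U(y)=G_2(y)$. In both cases (16) follows from (12). For $a<y<b-h$, apply these cases at the exit time of $(a,b-h)$, discount, and take expectations. Before that time $X$ and $X+h$ stay in $(a,b)$, so (10) contributes no error term, and (16) follows. ∎

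**Lemma 6.** *We have $U=V$.*

*Proof.* We first show $V\le U$. By (2), $V-U\le0$ outside $(a,x_S)$. Suppose that $V-U$ has a positive maximum $\theta$, attained at $x_0\in(a,x_S)$. Recall that $\mathcal AV\le0$ on $(-\infty,x_S)$ by (13), and $\mathcal AU=0$ on $(a,b)$ by Proposition 2. If $x_0<b$, then $\theta+U-V$ contradicts Proposition 1(ii).

So $x_0=b+h$ with $h\ge0$. We move the contact point to $b$ and argue as in Hopf's boundary lemma. Let $\lambda,f$ correspond to $(1,b,h)$ in (T); if $h=0$, take $\lambda=1$ and $f=0$. Put

$$
N=\theta+\lambda U+f-V(\cdot+h).
$$

By (16), $N\ge0$. Also $N(b)=0$, because $\lambda U(b)+f(b)=G_1(x_0)=U(x_0)$.

For $0<\varepsilon<x_S-x_0$, let

$$
\rho=\inf\{t:X_t\le a\text{ or }X_t>b+\varepsilon\},\qquad\pi_\varepsilon=1-\mathbf E_be^{-r\rho}>0.
$$

Apply (8) to $f$ and to $-V(\cdot+h)$, and apply Proposition 2 to the two terms of $U$. This gives

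$$
0\ge N(b)-\mathbf E_be^{-r\rho}N(X_\rho)\ge\theta\pi_\varepsilon-2\lambda\,\omega(\varepsilon)\,\mathbf P_b(S\le b+\varepsilon).\tag{17}
$$

Fix a smooth $\zeta\ge0$ equal to $1$ on $(-\infty,a]$ and to $0$ on $[b,\infty)$. On $\{S\le b+\varepsilon\}$, either $e_r\le\rho$, or $\rho<e_r$ and $X_\rho\le a$. Hence, by (6),

$$
\mathbf P_b(S\le b+\varepsilon)\le\pi_\varepsilon+\mathbf E_be^{-r\rho}\zeta(X_\rho)\le\big(1+\|\mathcal A\zeta\|_\infty\big)\pi_\varepsilon.
$$

Dividing (17) by $\pi_\varepsilon$ and letting $\varepsilon\to0$ yields $\theta\le0$, a contradiction.

Condition (T) is preserved by reflection, with $1/\lambda$ and $f(-\cdot-h)/\lambda$ in place of $\lambda$ and $f$. So are the properties of $V$ used above. Therefore $U\le V$ as well. ∎

*Proof of Theorem 2.* Parts (i) and (ii) are Lemmas 4 and 6. Let $G_1,G_2\in C^2_w$. By (i) and Theorem 1, equation (1) has the solution $(x_I,x_S,-R_Sm^-,R_Im^+)$, where $m=\mathcal AV$.

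Take either $j=1$ and $x>x_S$, or $j=2$ and $x+h<x_I$. With the data of (T) for $(j,x,h)$, the function $\lambda V+f-V(\cdot+h)$ is non-negative by (15), and it vanishes at $x$. Lemma 3 and Proposition 1(ii) give

$$
m(x+h)\ge\lambda_j(x,h)\,m(x)+k(x)>\lambda_j(x,h)\,m(x).\tag{18}
$$

Together with (13), this shows that $m>0$ on $(x_S,\infty)$ and $m<0$ on $(-\infty,x_I)$.

Now consider any solution. Since $U=V$, we have $a\le x_I$, $b\ge x_S$, and $m=0$ on $(a,b)$. Thus $a=x_I$ and $b=x_S$. The distributions $\mathcal AR_IQ_I$ and $\mathcal AR_SQ_S$ add up to $m$, and by Proposition 2 they are supported in $(-\infty,a]$ and $[b,\infty)$. So they equal $-m^-$ and $m^+$. By (7) and injectivity, $Q_I$ and $Q_S$ are determined. This proves (iii).

If $\lambda_2\le1\le\lambda_1$, then (18) shows that $m^+$ and $-m^-$ are non-decreasing. Convolution with a probability law preserves this property, which proves (iv). ∎

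## 4 Affine payoffs and callable futures

The payoffs in the examples of [3] can now be treated without computing any Wiener–Hopf factor.

**Corollary 2.** *Suppose that $G_1,G_2\in C_w^2$ are of one of the following two types.*

(a) *$G_2-G_1$ is a positive constant, $\mathcal AG_1$ is strictly increasing, and $\inf G_2<0<\sup G_1$.*

(b) *$G_i(x)=\alpha_ie^{px}-\beta_ie^{-qx}$, where $p,q\ge0$, $p+q>0$, $0<\alpha_1\le\alpha_2$, $\beta_1\ge\beta_2>0$ and $G_1\ne G_2$.*

*Then the game has a threshold equilibrium, and (1) has exactly one solution. This solution gives the value and the thresholds, and its averaging functions are non-decreasing.*

*Proof.* The order and sign conditions of Theorem 2 are clear, so we verify (T) with $\lambda_2\le1\le\lambda_1$. In case (a), take $\lambda=1$ and $k=\mathcal AG_1(\cdot+h)-\mathcal AG_1$. Then (12) is an identity.

In case (b), put $c_h=e^{ph}-e^{-qh}>0$. Then

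$$
G_i(y+h)=e^{ph}G_i(y)+c_h\beta_ie^{-qy}=e^{-qh}G_i(y)+c_h\alpha_ie^{py}.
$$

For $j=1$ take $\lambda=e^{ph}$ and $f(y)=c_h\beta_1e^{-qy}$. For $j=2$ take $\lambda=e^{-qh}$ and $f(y)=c_h\alpha_2e^{py}$. Both exponentials lie in $C_w$ and are eigenfunctions of $R$ with positive eigenvalues, so $f$ has the required form. ∎

Case (a) includes $G_{1,2}(x)=x\mp\delta$ for every Lévy process with $\mathbf E|X_1|<\infty$. In this case the optimality of thresholds is essentially contained in [15], and our contribution is the statement on (1).

Case (b) includes the callable futures $G_i(x)=e^x-K_i$, with $K_1>K_2>0$, for every Lévy process with $\mathbf Ee^{X_1}<e^r$. In [3] this contract is solved numerically in the Kou model, and the signs of the averaging functions and (2) are checked afterwards. Corollary 2 shows that a solution always exists and that these checks cannot fail.

## 5 Payoffs with a log-concave derivative

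Let $F\in C^2(\mathbb R)$ satisfy

$$
F(0)=0,\qquad F'>0,\qquad F'+|F''|\le C(1+|F|).\tag{19}
$$

For $\delta>0$, consider the payoffs

$$
G_1(x)=F(x-\delta),\qquad G_2(x)=F(x+\delta).
$$

The affine game is the case $F(x)=x$. Call $(X,r)$ *admissible* if it has a weight $w$ with $F=O(w)$; then $G_1,G_2\in C_w^2$. If $F$ is bounded, as for $F=\tanh$, every $(X,r)$ is admissible.

**Theorem 3.** *Assume (19).*

(i) *If $F'$ is log-concave, then for every admissible $(X,r)$ and every $\delta>0$ the game has a threshold equilibrium. Equation (1) has exactly one solution, and it gives the value and the thresholds.*

(ii) *If $F'$ is not log-concave and $\log(1+|F(x)|)=o(|x|)$ as $|x|\to\infty$, then there is an admissible $(X,r)$, with $X$ compound Poisson, such that for all small $\delta$ the game has no threshold equilibrium.*

(iii) *In case* (i), *the averaging functions are non-decreasing for all admissible $(X,r)$ if and only if $\log F'$ is affine. Otherwise, monotonicity fails for standard Brownian motion with a suitable $r$, for every $\delta$.*

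*Proof.* (i) On the open interval $F(\mathbb R)$, which contains $0$, define $T_h(v)=F(F^{-1}(v)+h)$. Then $G_i(y+h)=T_h(G_i(y))$ for both $i$. Also

$$
T_h'(F(z))=\frac{F'(z+h)}{F'(z)}
$$

is non-increasing in $z$, so $T_h$ is concave. Let $v\mapsto\lambda v+f$ be its tangent line at $G_j(x)$. Then (12) holds with the required equality, and the constant $f$ satisfies $f\ge T_h(0)=F(h)>0$. The displayed formula gives $\lambda=1+O(h)$ locally uniformly. So Theorem 2 applies.

(ii) Put $\phi=F'\circ F^{-1}$. Since $\phi'\circ F=F''/F'$, the function $\phi$ is not concave. Hence there are $y_1<y<y_2$ and $p\in(0,1)$ with

$$
F(y)=pF(y_1)+(1-p)F(y_2),\qquad F'(y)<pF'(y_1)+(1-p)F'(y_2).
$$

Let $X$ be compound Poisson, with jumps $y_1-y$ and $y_2-y$ at rates $p$ and $1-p$. For every $r>0$ the pair $(X,r)$ is admissible, with $w(x)=e^{\alpha|x|}$ and $\alpha>0$ small.

We have $LF(y)=0$ and $(LF)'(y)>0$. Choose $x_1<y<x_2$ with $LF(x_1)<0<LF(x_2)$, and then $r$ so small that $\mathcal AF(x_1)>0>\mathcal AF(x_2)$. Here $\mathcal AV(x)$ is a fixed linear combination of three values of $V$, and $V\to F$ pointwise as $\delta\to0$. So for small $\delta$ the continuous function $\mathcal AV$ is positive at $x_1$ and negative at $x_2$.

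By Lemma 2, every equilibrium has $x_1\in D_S$ and $x_2\in D_I$, and the two sets are disjoint since $G_1<G_2$. As $x_1<x_2$, it is not a threshold equilibrium.

(iii) If $\log F'$ is affine, then $F$ is a positive multiple of $x$ or of $(e^{\gamma x}-1)/\gamma$, and Corollary 2 applies.

Otherwise, the non-increasing function $F''/F'$ has limits $\gamma_->\gamma_+$, possibly infinite, at $-\infty$ and $+\infty$. By reflection we may assume $\gamma_+<0$. Choose

$$
\max(0,-\gamma_-)<\alpha<\beta<-\gamma_+.
$$

Then $F=O(e^{\alpha|x|})$ and $F(\infty)<\infty$. Both $F'(x)$ and $F(\infty)-F(x)$ are $o(e^{-\beta x})$ as $x\to\infty$.

Standard Brownian motion with $r=\beta^2/2$ is admissible, and $S$ and $-I$ are exponential with rate $\beta$. The function $Q_I\le0$ is not identically zero, because $V$ takes negative values. Hence $R_IQ_I(x)=-Be^{-\beta x}$ for $x\ge x_I$, with $B>0$. The function $q=R_SQ_S$ therefore equals $G_1(x)+Be^{-\beta x}$ for $x\ge x_S$. It also satisfies $Q_S=q-q'/\beta$. Thus, as $x\to\infty$,

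$$
Q_S(x)=G_1(x)-G_1'(x)/\beta+2Be^{-\beta x}=F(\infty)+\big(2B+o(1)\big)e^{-\beta x}.
$$

So $Q_S$ exceeds its limit for large $x$, and it is not non-decreasing. ∎

**Remark 2.** Take $F=\tanh$ and standard Brownian motion with $r<2$. By the last computation, uniqueness and Remark 1, the hypotheses of [3, Theorem 1] cannot be met. Nevertheless, equation (1) solves the game.

**Remark 3.** The growth restriction in (ii) cannot be dropped. The derivative of $F=\sinh$ is not log-concave, yet Corollary 2(b) gives a threshold equilibrium for every admissible $(X,r)$.

## 6 Conclusions

For payoffs dominated by a weight, every threshold equilibrium comes from a unique averaging pair. When the payoffs lie in $C^2_w$, all the conditions that [3] imposes on the averaging functions are necessary, except monotonicity. If the hypotheses of Theorem 2 also hold, equation (1) alone determines the value and the thresholds. For the payoffs $F(x\mp\delta)$, with $F$ subexponential and satisfying (19), log-concavity of $F'$ plays the role that log-concavity of the reward plays for one player. We do not claim that (T) is necessary for general payoffs, and closed formulas still depend on knowing the Wiener–Hopf factors.
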